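# Discriminating designs with minimal probability of selecting the wrong model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designs for choosing between several regression models with prior distributions on their parameters are studied. They are judged by the probability of a wrong choice rather than by a surrogate criterion. The models may be nested, overlapping or singular. If most errors occur between models of different effective dimension, the exact first order behaviour of this probability is determined, both for the best fixed design and for the best of all sequential designs. It is the prior probability that a $T$-criterion falls below $\sigma^2\log n/n$. The lower tail of the criterion is therefore decisive, and Bayesian $T$-optimal designs, which maximize its mean, can even be inconsistent. It is proved that the sequential procedure of Atkinson and Fedorov, started from a pilot sample, attains the optimum for all priors simultaneously, and that the best fixed designs minimize an explicit criterion of $D_s$-type. Sharp bounds are given for the number of observations saved by sequential experimentation.

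## 1 Introduction

Many experiments are carried out to decide which of several regression models describes a response. In a dose finding study, for example, a list of candidate curves is fixed in advance and one of them is selected from the data [see Pinheiro et al. (2006)]. The design should make a wrong selection unlikely.

The literature offers two main substitutes for this aim. For nested models, Stigler (1971) proposed to estimate the additional parameters precisely, which leads to $D_s$-optimality. Atkinson and Fedorov (1975a,b) proposed to maximize the lack of fit of the rival models, which leads to $T$-optimality [see also Dette and Titoff (2009) and Braess and Dette (2013)]. The $T$-criterion depends on the unknown true curve, and Atkinson and Fedorov discussed two remedies. The first, going back to Hunter and Reiner (1965), is to take each new observation where the fitted models differ most. The second is to average the criterion over a prior. Dette, Melas and Guchenko (2015) made the resulting Bayesian $T$-optimal designs computable for hundreds of model comparisons, and Mogalle et al. (2022) developed the numerical methods further.

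This work does not say which of these proposals, if any, minimizes the probability of a wrong selection. That probability has been optimized by simulation in particular problems [see Overstall et al. (2018) and Hainy et al. (2022)], and Spezzaferri (1988) derived $D_s$-optimality for nested linear models from a quadratic utility. Two classical theories come closest to an answer. For a given sampling distribution and nested hypotheses, Rubin and Sethuraman (1965) and Johnson and Truax (1978) showed that the Bayes risk is caused by alternatives at distance $\sqrt{\log n/n}$ from the null hypothesis. Chernoff (1959) and Kiefer and Sacks (1963) obtained asymptotically optimal sequential designs when the sample size is a stopping time and the hypotheses are separated. We use the scale from the first theory and the idea of a small first stage from the second. To our knowledge, the smallest error attainable by designing $n$ observations has not been determined for models that intersect.

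The present paper determines this error. For two smooth intersecting models with $d_1>d_2$ parameters, the result is that the best sequential design errs, to first order, with the prior probability of the event

$$
\text{model 1 is true and }\ \max_\xi T_{12}(\xi,f)\le (d_1-d_2)\,\frac{\sigma^2\log n}{n}.
$$

Here $f$ is the true curve and $T_{12}$ is the local $T$-criterion. No assumption is made on the way the models intersect. Each classical proposal thereby finds its place. The sequential $T$-optimal procedure is optimal among all designs, and a Bayesian version of Stigler's criterion is optimal among fixed designs. The prior mean of the $T$-criterion is in general optimal in neither sense.

Section 2 describes the setting. Section 3 contains the main theorems, for any number of possibly singular models, and two optimal procedures. Section 4 gives explicit criteria, bounds on the gain from sequential designs, and examples. All proofs are in Section 5.

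## 2 $T$-criteria and the probability of a wrong selection

### 2.1 The design problem

Let $\mathcal X$ be a compact metric space. Let $\eta_i(x,\theta_i)$, $i=1,\dots,\nu$, be continuous regression functions whose parameters vary in compact boxes $\Theta_i$. Put

$$
\mathcal M_i=\{\eta_i(\cdot,\theta):\theta\in\Theta_i\},\qquad \mathcal M=\bigcup_i\mathcal M_i .
$$

The norm $\|\cdot\|$, the closed balls $B(f,h)$ and the distance $\operatorname{dist}$ refer to the supremum norm on $\mathcal X$.

The index $I$ of the true model equals $i$ with probability $p_i>0$. Given $I=i$, the true curve $f$ has the distribution $\Pi_i$ on $\mathcal M_i$ induced by a prior for $\theta_i$. We observe

$$
Y_t=f(x_t)+\sigma e_t,\qquad t=1,\dots,n,
$$

with independent standard normal errors $e_t$. In a *sequential* design, $x_t$ may depend on the earlier data and on independent randomization. In a *fixed* design the points are constants. In both cases $\xi_n$ denotes the empirical distribution of $x_1,\dots,x_n$, while $\xi$ stands for any probability measure on $\mathcal X$.

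After the experiment a model $\hat I$ is selected. We write $r_n^{\rm seq}$ and $r_n^{\rm fix}$ for the infimum of $P(\hat I\ne I)$ over all selection rules and all sequential or fixed designs, respectively.

The local and the Bayesian $T$-criterion are

$$
T_{ij}(\xi,f)=\min_{g\in\mathcal M_j}\int(f-g)^2d\xi\quad(f\in\mathcal M_i),\qquad
T^{B}(\xi)=\sum_{i,j}p_{ij}\int T_{ij}(\xi,f)\,\Pi_i(df), \tag{2.1}
$$

where the $p_{ij}\ge 0$ are weights.

### 2.2 Assumptions

**Assumption 2.1.** There are points $z_1,\dots,z_k\in\mathcal X$ and a constant $K$ such that $\|f-g\|\le K\max_l|f(z_l)-g(z_l)|$ for all $f,g\in\mathcal M$.

The uniform distribution on these points is denoted by $\xi_0$. The next assumption gives each model an effective dimension near its competitors.

**Assumption 2.2.** There are numbers $d_1,\dots,d_\nu$ with the following property. Let $h\to0$ and $\lambda=\log(1/h)$. Uniformly in $i\neq j$ and in $f\in\mathcal M_i$ with $\operatorname{dist}(f,\mathcal M_j)\le\lambda h$,

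$$
\Pi_i(B(f,\lambda^2h))=h^{d_i+o(1)},\qquad\text{and, if } d_i<d_j,\qquad \Pi_i(B(f,h))=h^{d_i+o(1)}.
$$

In a regular model, $d_i$ is the number of parameters. In a singular model, $d_i/2$ is the learning coefficient of Watanabe (2009).

The relevant criterion is a weighted form of the maximin criterion of Atkinson and Fedorov (1975b):

$$
T_i(\xi,f)=\min_{j:\,d_j<d_i}\frac{T_{ij}(\xi,f)}{d_i-d_j},\qquad T_i^*(f)=\max_\xi T_i(\xi,f), \tag{2.2}
$$

where $\min\emptyset=\infty$. We need the distribution functions

$$
G(\tau)=\sum_ip_i\Pi_i\{T_i^*(f)\le\tau\},\qquad
G_\xi(\tau)=\sum_ip_i\Pi_i\{T_i(\xi,f)\le\tau\},
$$

and we put $G^{\rm fix}(\tau)=\inf_\xi G_\xi(\tau)\ge G(\tau)$. The contact between models of equal dimension is measured by

$$
H(\tau)=\sum_{i\ne j,\ d_i=d_j}\Pi_i\{\operatorname{dist}(f,\mathcal M_j)^2\le\tau\}.
$$

**Assumption 2.3.** There is a constant $C$ with $0<G(2\tau)\le CG(\tau)$ for all $\tau>0$. Moreover, $H(\tau)=o(G(\tau\log(1/\tau)))$ as $\tau\to0$.

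We call a model *analytic* if $\eta_i$ extends continuously to the product of $\mathcal X$ and a complex neighbourhood of $\Theta_i$, and is holomorphic there in $\theta_i$. We call it *regular* if, in addition, $\theta\mapsto\eta_i(\cdot,\theta)$ is injective with linearly independent partial derivatives, and the prior has a continuous positive density $\pi_i$ on $\Theta_i$.

**Lemma 2.1.**

(a) Analytic models satisfy Assumption 2.1.

(b) Suppose that all models are regular, that at least two of them intersect, and that any two which intersect have different numbers of parameters. Then Assumptions 2.1–2.3 hold, with $d_i$ equal to the number of parameters.

## 3 Asymptotically optimal discriminating designs

Throughout this section Assumptions 2.1–2.3 are in force, and

$$
\tau_n=\sigma^2\log n/n .
$$

### 3.1 The minimal probability of error

Fix $\gamma\in(0,1/4)$. A design *has a pilot* if its first $m=k\lceil\gamma n/k\rceil$ observations are divided equally between $z_1,\dots,z_k$. Let $\mathrm{RSS}_i$ be the minimal residual sum of squares in model $i$. Besides the Bayes rule we consider the rule of Schwarz (1978) with a slightly enlarged penalty,

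$$
\hat I\in\arg\min_i\{\mathrm{RSS}_i+\beta\sigma^2d_i\log n\},\qquad\beta>1. \tag{3.1}
$$

The first theorem expresses the error of any design with a pilot through the $T$-criterion which it realizes.

**Theorem 3.1.** Let $\varepsilon\in(0,1)$. Uniformly over all sequential designs with a pilot, the error probability $R_n$ of the Bayes rule satisfies

$$
P\{T_I(\xi_n,f)\le(1-\varepsilon)\tau_n\}-o(G(\tau_n))\ \le\ R_n\ \le\ P\{T_I(\xi_n,f)\le(1+\varepsilon)\tau_n\}+o(G(\tau_n)).
$$

The upper bound also holds for the rule (3.1) with any fixed $\beta\in(1,1+\varepsilon)$.

The main result concerns all designs, with or without a pilot.

**Theorem 3.2.** For every $\varepsilon\in(0,1)$ and all sufficiently large $n$,

$$
(1-\varepsilon)\,G((1-\varepsilon)\tau_n)\ \le\ r_n^{\rm seq}\ \le\ (1+\varepsilon)\,G((1+\varepsilon)\tau_n).
$$

The same inequalities hold for $r_n^{\rm fix}$ with $G^{\rm fix}$ in place of $G$. In particular,

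$$
r_n^{\rm seq}\sim G(\tau_n)\qquad\text{and}\qquad r_n^{\rm fix}\sim G^{\rm fix}(\tau_n)
$$

whenever the respective function is regularly varying at zero.

### 3.2 Two optimal procedures

The first procedure applies to any number of models and needs only two stages. Ties are broken measurably.

**Algorithm 3.3.**

1. Observe the pilot. For these data let $\hat\imath$ minimize $\mathrm{RSS}_i+d_i\sqrt{\log n}$, and let $\hat f$ be a least squares fit in model $\hat\imath$.
2. Draw the remaining points independently from a design maximizing $T_{\hat\imath}(\xi,\hat f)$.
3. Select a model by (3.1) with $\beta=1+\gamma$.

The second is the classical procedure for two models, with a pilot added. It requires no design optimization.

**Algorithm 3.4** (Hunter and Reiner, 1965; Atkinson and Fedorov, 1975a).

1. Observe the pilot.
2. For $t=m,\dots,n-1$, compute least squares fits $\hat f_t\in\mathcal M_1$ and $\hat g_t\in\mathcal M_2$ from the first $t$ observations. Let $x_{t+1}$ maximize $|\hat f_t(x)-\hat g_t(x)|$.
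3. Select a model by (3.1) with $\beta=1+\gamma$.

**Theorem 3.5.** The error probability of Algorithm 3.3 is at most

$$
(1+o(1))\,G((1+4\gamma)\tau_n).
$$

The same holds for Algorithm 3.4 if $\nu=2$, $d_1>d_2$ and model 2 is regular.

Since $\gamma$ is arbitrary, both procedures come arbitrarily close to the lower bound in Theorem 3.2. They depend on the priors only through the numbers $d_i$. For regular models they are therefore optimal for all continuous positive prior densities at once.

**Remark 3.6.** The proof of Theorem 3.1 allows a data dependent $\beta$, provided it lies in a fixed compact subset of $(1,1+\varepsilon)$ outside an event of exponentially small probability. Hence $\sigma^2$ in (3.1) may be replaced by the pure error estimate from the pilot.

**Remark 3.7.** Assumption 2.3 excludes two situations. If no two models intersect, the error is exponentially small, and we do not study its exponent. If pairs of equal dimension dominate, Theorem 4.1(b) below treats fixed designs for two models, but the sequential constant remains open. The asymptotics are on a logarithmic scale, so the formulas need not be numerically accurate for small $n$.

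## 4 Explicit criteria and examples

### 4.1 Two models with a common submodel

Consider regular models $\eta_1(x,u,v)$ and $\eta_2(x,u,w)$, where $u$ ranges over the same box in both. The parameters $v\in\mathbb R^q$ and $w\in\mathbb R^{q-s}$ range over boxes containing $0$ in their interior, with $q\ge1$ and $0\le s\le q$. We assume that:

- $\eta_1(\cdot,u,0)=\eta_2(\cdot,u,0)$ for all $u$, and the models have no other common members;
- at each $(u,0)$ the derivatives with respect to $u$, $v$ and $w$ are jointly linearly independent.

Then $s=d_1-d_2$, and the models are nested if $s=q$.

Let $a_u=\partial_v\eta_1(\cdot,u,0)$, and let $\mathcal L_u$ be the span of the derivatives of $\eta_2$ with respect to $u$ and $w$ at $(u,0)$. Define a $q\times q$ matrix $C_1(\xi,u)$ and a convex body $K_u$ by

$$
z^TC_1(\xi,u)z=\min_{l\in\mathcal L_u}\int(z^Ta_u-l)^2d\xi,\qquad
K_u=\Big\{z\in\mathbb R^q:\min_{l\in\mathcal L_u}\|z^Ta_u-l\|\le1\Big\}.
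$$

For $s=0$, the matrix $C_2(\xi,u)$ is defined by interchanging the models. Let $\omega_q$ be the volume of the unit ball and $\phi$ the standard normal density in $\mathbb R^q$.

**Theorem 4.1.**

(a) If $s\ge1$, then

$$
r_n^{\rm seq}\sim p_1(s\tau_n)^{q/2}\int\pi_1(u,0)\operatorname{vol}(K_u)\,du,\qquad
r_n^{\rm fix}\sim p_1(s\tau_n)^{q/2}\,\omega_q\inf_\xi\Phi(\xi),
$$

where

$$
\Phi(\xi)=\int\frac{\pi_1(u,0)}{\sqrt{\det C_1(\xi,u)}}\,du. \tag{4.1}
$$

(b) If $s=0$, put $J(b_1,b_2)=\iint\min\{b_1\phi(y),b_2\phi(y')\}\,dy\,dy'$. Then

$$
r_n^{\rm fix}\sim\Big(\frac{\sigma^2}n\Big)^{q/2}\inf_\xi\int J\Big(\frac{p_1\pi_1(u,0)}{\sqrt{\det C_1(\xi,u)}},\frac{p_2\pi_2(u,0)}{\sqrt{\det C_2(\xi,u)}}\Big)du,
$$

where the infimum is over designs with positive mass at $z_1,\dots,z_k$.

For nested models and one given nonsingular design, the expression involving $\Phi(\xi)$ is the regression form of the Bayes risk found by Rubin and Sethuraman (1965) and Johnson and Truax (1978).

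The criterion (4.1) involves the prior only where the models meet. It is convex, because $\log\det C_1$ is concave in $\xi$.

For $s\ge1$, the ratio of the sample sizes at which the best fixed and the best sequential design have the same error tends to

$$
\Gamma=\left(\frac{\omega_q\inf_\xi\Phi(\xi)}{\int\pi_1(u,0)\operatorname{vol}(K_u)\,du}\right)^{2/q}.
$$

Let $\kappa_q$ be the mean absolute value of one coordinate of a uniformly distributed unit vector in $\mathbb R^q$.

**Theorem 4.2.** For $s\ge1$ we have $\Gamma\ge1/(q\kappa_q^2)$. If both models are linear, then also $\Gamma\le q$. For every $q$, neither bound can be improved, even among nested linear models.

The lower bound equals $1$, $\pi^2/8$ and $4/3$ for $q=1,2,3$, and tends to $\pi/2$. These constants are familiar from the little Grothendieck inequality. Thus for $q\ge2$ sequential experimentation always saves a fixed share of the observations, even in linear models.

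### 4.2 Polynomial models

Consider the constant, linear and quadratic models on $[-1,1]$, with $p_i=1/3$ and all coefficients independent and uniform on $[-1,1]$. In (2.1) take $p_{ij}=1/3$ for $j<i$ and $p_{ij}=0$ otherwise. As is customary, compute $T^B$ without constraints on the least squares fits.

With $\mu=\int x^2d\xi$, fitting only a constant to the additional terms gives

$$
T^B(\xi)\le\tfrac29\big(\operatorname{Var}_\xi x+\operatorname{Var}_\xi x^2\big)\le\tfrac29\big(1-(1-\mu)^2\big)\le\tfrac29 .
$$

The value $2/9$ is attained exactly by the design with equal masses at $\pm1$, which is therefore the unique Bayesian $T$-optimal design.

Under this design the data depend on $f$ only through the linear coefficient and $(f(1)+f(-1))/2$. The latter is uniform on $[-1,1]$ in the linear model and triangular on $[-2,2]$ in the quadratic model. The minimum of these two densities has integral $3/4$. Hence every selection rule errs with probability at least $1/4$, for every $n$.

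In contrast, Theorem 3.2 gives $r_n^{\rm seq}\sim\sigma\sqrt{\log n/n}$. Indeed, for almost all values of the lower coefficients and a small leading coefficient $b$, we have $T_2^*=b^2$ and $T_3^*=b^2/4$. Dominated convergence gives $G(\tau)\sim(\sqrt\tau+2\sqrt\tau)/3$.

### 4.3 Exponential models

Dette, Melas and Guchenko (2015) compare $\theta_1-\theta_2\exp(-\theta_3x^{\theta_4})$ on $[0,10]$ with the submodel $\theta_4=1$. Take continuous positive priors on boxes in which $\theta_2,\theta_3,\theta_4$ are positive and $1$ is an interior value of $\theta_4$. Theorem 4.1 applies with $q=s=1$. The criterion for fixed designs is

$$
\Phi(\xi)=\int\frac{\pi_1(\theta_1,\theta_2,\theta_3,1)}{\theta_2\theta_3}\Big[\min_{b\in\mathbb R^3}\int\big((x\log x-b_1-b_2x)e^{-\theta_3x}-b_3\big)^2\xi(dx)\Big]^{-1/2}d\theta_1d\theta_2d\theta_3 ,
$$

and Algorithm 3.4 is asymptotically optimal among all designs.

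### 4.4 Dose finding studies

The four models of Pinheiro et al. (2006) on $[0,500]$ have the form $\theta_1+\theta_2\varphi_i(x,\vartheta)$, with shapes

$$
x,\qquad x(\vartheta-x),\qquad \frac{x}{\vartheta+x},\qquad \frac1{1+\exp((\vartheta_1-x)/\vartheta_2)}.
$$

Add the constant model of no effect, with index $0$. Let $\theta_1$ have the same range in all models, let $0$ be an interior value of $\theta_2$, and let $\vartheta$ range over boxes of positive numbers. Assume continuous positive prior densities.

The three nonlinear models are singular at $\theta_2=0$. For distinct $i,j\ge1$ the functions $1,\varphi_i,\varphi_j$ are linearly independent. By compactness, a curve in model $i\ge1$ has distance at least $c|\theta_2|$ from every other model. A ball of radius $\rho\gg|\theta_2|$ around it has $\Pi_i$-mass of order $\rho^2$. Hence Assumption 2.2 holds with $d_0=1$ and $d_1=\dots=d_4=2$. Since $G(\tau)\asymp\sqrt\tau$ and $H(\tau)=O(\sqrt\tau)$, Assumption 2.3 holds too.

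For interior $\theta_1$ and small $\theta_2$ we have $T_i(\xi,f)=\theta_2^2\operatorname{Var}_\xi\varphi_i$. Integrating as in the proof of Theorem 4.1(a) gives

$$
r_n^{\rm fix}\sim2\sqrt{\tau_n}\ \inf_\xi\sum_{i=1}^4p_i\int\frac{\pi_i(\theta_1,0,\vartheta)}{\sqrt{\operatorname{Var}_\xi\varphi_i(\cdot,\vartheta)}}\,d\theta_1d\vartheta .
$$

For $r_n^{\rm seq}$, the denominator is replaced by half the range of $\varphi_i(\cdot,\vartheta)$.

## 5 Proofs

### 5.1 Auxiliary results

Put $h=\sigma/\sqrt n$ and $\lambda=\log(1/h)$, so that $\tau_n=h^2\log n$ and $\lambda\sim\frac12\log n$. The positive constants $c,C$ may change from line to line. They, and the $o$- and $O$-terms in the proofs for Section 3, are uniform in the true curve and the design.

For a true curve $f$ and $g\in\mathcal M$ define

$$
D(g)=\frac{\|g-f\|}h,\qquad Z_t(g)=\frac1\sigma\sum_{r\le t}e_r(g-f)(x_r),\qquad Q_t(g)=\frac1{\sigma^2}\sum_{r\le t}(g-f)^2(x_r).
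$$

Also put $\delta_j=\operatorname{dist}(f,\mathcal M_j)/h$.

For every sequential design, $\ell_t(g)=Z_t(g)-Q_t(g)/2$ is the log-likelihood ratio of $g$ to $f$. In particular $E_f\exp\ell_n(g)=1$. The residual sum of squares at $g$ equals that at $f$ minus $2\sigma^2\ell_t(g)$.

**Lemma 5.1.** Let Assumption 2.1 hold, and let the design have a pilot.

(a) For $g_0\in\mathcal M$ and $b,y>0$,

$$
P_f\Big\{\max_{t\le n}\sup_{g\in\mathcal M\cap B(g_0,bh)}|Z_t(g)-Z_t(g_0)|>by\Big\}\le Ce^{-cy^2}.
$$

(b) There is a random variable $V$ with $P_f(V\ge y)\le C\exp(-cy^{3/4})$ such that, for $m\le t\le n$ and $g\in\mathcal M$,

$$
cD(g)^2\le Q_t(g)\le D(g)^2,\qquad |Z_t(g)|\le V^{3/8}(1+D(g))^{5/4},\qquad \ell_t(g)\le V-cD(g)^2. \tag{5.1}
$$

*Proof.* Evaluation at $z_1,\dots,z_k$ is a bi-Lipschitz map of $\mathcal M$ into $\mathbb R^k$. Therefore, for $\rho'\le\rho$, a subset of $\mathcal M$ of diameter at most $2\rho$ is covered by

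$$
(C\rho/\rho')^k \text{ balls of radius }\rho'\text{ centred in the subset}. \tag{5.2}
$$

Since $x_t$ is predictable, the maximal inequality for exponential martingales gives

$$
P_f\Big\{\max_{t\le n}|Z_t(g)-Z_t(g')|>y\|g-g'\|/h\Big\}\le2e^{-y^2/2}.
$$

We apply Dudley's chaining argument with nets of mesh $2^{-l}bh$, starting from $\{g_0\}$. By (5.2) and a union bound, outside an event of probability $Ce^{-y^2}$ every link at every level $l$ has increment at most $C2^{-l}b(y+\sqrt l)$. Summation over $l$ proves (a).

The bounds for $Q_t$ follow from the pilot and Assumption 2.1. Let

$$
W=\sup_{t,g}\frac{|Z_t(g)|}{(1+D(g))^{5/4}}.
$$

Apply (a) with $g_0=f$ to the shells $2^{l-1}\le1+D(g)<2^l$. For $y\ge1$ this gives

$$
P_f(W>y)\le\sum_{l\ge1}C\exp(-cy^22^{l/2})\le Ce^{-cy^2}.
$$

By Young's inequality, (5.1) holds with $V=C(1+W^{8/3})$. $\square$

The event $\Omega=\{V\le(\log n)^{1/3}\}$ has probability $1-o(1)$. On $\Omega$,

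$$
Z_t(g)=O((\log n)^{3/4})\qquad\text{whenever }D(g)=O(\sqrt{\log n}). \tag{5.3}
$$

**Lemma 5.2.** Under Assumptions 2.1–2.3 we have $G(\tau_n)\ge n^{-C}$ for large $n$. Moreover, for $i\ne j$:

(a) If $d_j<d_i$ and $y\ge1$, then $\Pi_i\{\delta_j\le y\sqrt{\log n}\}\le Cy^CG(\tau_n)$.

(b) If $d_j=d_i$, then $\int\exp(-c\delta_j^{3/2})\,d\Pi_i=o(G(\tau_n))$ for every $c>0$.

(c) If $d_j>d_i$, then $\Pi_i\{\delta_j\le\lambda\}\le n^{(d_j-d_i)/2+o(1)}G(\tau_n)$.

*Proof.* The first claim and (a) follow by iterating $G(2\tau)\le CG(\tau)$, since $T_i^*(f)\le Ch^2\delta_j^2$ when $d_j<d_i$.

The integral in (b) is at most $C\sum_{l\ge0}H(4^lh^2)\exp(-c2^{3l/2})$. For $4^l\le\sqrt n$, Assumption 2.3 gives $H(4^lh^2)\le o(1)C^lG(\tau_n)$ uniformly. The sum of the remaining terms is smaller than any power of $1/n$.

For (c), let $S=\{f\in\mathcal M_i:\delta_j\le\lambda\}$ and $\rho=\lambda^2h$. Take a maximal $4\rho$-separated subset of $S$, say of size $N$. By (5.2) and Assumption 2.2,

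$$
\Pi_i(S)\le Nh^{d_i+o(1)}.
$$

For each of the $N$ points choose $g\in\mathcal M_j$ within distance $\lambda h$. The balls $B(g,\rho)$ are disjoint and lie within $2\rho$ of $\mathcal M_i$. Assumption 2.2 and part (a), with $i$ and $j$ interchanged, give

$$
Nh^{d_j+o(1)}\le n^{o(1)}G(\tau_n).
$$

The two inequalities imply (c). $\square$

Call $(i,f)$ *critical* if $\delta_j\le A\sqrt{\log n}$ for some $j$ with $d_j<d_i$, where $A$ is a sufficiently large constant. By (5.1), the inequality $T_i(\xi_n,f)\le2\tau_n$ implies that $(i,f)$ is critical.

By Lemma 5.2(a), the critical pairs have prior probability $O(G(\tau_n))$. For these pairs, events of conditional probability $o(1)$ therefore contribute only $o(G(\tau_n))$.

### 5.2 Proofs of the results

**Proof of Lemma 2.1.** (a) We use the ideal generated by an analytic family, as in Roytwarf and Yomdin (1997). Fix $i,j$, possibly equal, and a point of $\Theta_i\times\Theta_j$. Put

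$$
F_x(\theta,\theta')=\eta_i(x,\theta)-\eta_j(x,\theta').
$$

These functions are holomorphic and uniformly bounded on a common neighbourhood $U$ of the point. The ring of holomorphic germs is Noetherian, so the ideal generated by all $F_x$ is generated by finitely many of them, say $F_{x_1},\dots,F_{x_r}$.

We apply Cartan's division theorem with bounds [Gunning and Rossi (1965), Section II.D]. It provides a smaller neighbourhood $U'$ and a constant $C$ such that every bounded holomorphic $F$ on $U$ with germ in this ideal equals $\sum_lb_lF_{x_l}$ on $U'$, with $|b_l|\le C\sup_U|F|$. Hence $\sup_x|F_x|\le C\max_l|F_{x_l}|$ on $U'$. Finitely many such neighbourhoods cover the sets $\Theta_i\times\Theta_j$, which proves (a).

(b) The parametrizations are bi-Lipschitz, so $\Pi_i(B(f,h))\asymp h^{d_i}$ uniformly on $\mathcal M_i$. This gives Assumption 2.2. Distinct models of equal dimension are disjoint and compact, so $H$ vanishes near zero.

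By (a), $cF(c\tau)\le G(\tau)\le CF(C\tau)$, where

$$
F(\tau)=\sum_i\operatorname{vol}\{\theta\in\Theta_i:T_i(\xi_0,\eta_i(\cdot,\theta))\le\tau\}.
$$

The function $F$ is positive because two models intersect. The sets in its definition form globally subanalytic families. By Comte, Lion and Rolin (2000), the volume of the members of such a family is a polynomial in subanalytic functions of $\tau$ and their logarithms. Puiseux expansion gives $F(\tau)\sim c\tau^a(\log(1/\tau))^b$ as $\tau\to0$, and Assumption 2.3 follows. $\square$

**Proof of Theorem 3.1.** Let $f\in\mathcal M_i$ be the true curve.

*Lower bound.* The posterior probability of model $j$ is proportional to $p_jL_j$, where $L_j=\int e^{\ell_n}d\Pi_j$. Suppose that $\Omega$ occurs and that $T_i(\xi_n,f)\le(1-\varepsilon)\tau_n$. Then there are $j$ with $d_j<d_i$ and $g\in\mathcal M_j$ such that

$$
Q_n(g)\le(1-\varepsilon)(d_i-d_j)\log n .
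$$

By (5.1), $D(g)=O(\sqrt{\log n})$. So Assumption 2.2 applies at both $f$ and $g$.

For $g'\in\mathcal M_j\cap B(g,h)$ we have $Q_n(g')^{1/2}\le Q_n(g)^{1/2}+1$. Integrating over this ball and using (5.3), we obtain

$$
L_j\ge n^{-(1-\varepsilon)(d_i-d_j)/2-d_j/2-o(1)}=n^{-d_i/2+\varepsilon(d_i-d_j)/2-o(1)}.
$$

On the other hand, (5.1) gives

$$
L_i\le e^V\big[\Pi_i(B(f,\lambda^2h))+e^{-c\lambda^4}\big]\le n^{-d_i/2+o(1)}.
$$

For large $n$ the Bayes rule therefore errs. Since $(i,f)$ is critical, the restriction to $\Omega$ costs only $o(G(\tau_n))$.

*Upper bound.* It suffices to treat the rule (3.1). If it selects $j\ne i$, then, since $\ell_n(f)=0$, some $g\in\mathcal M_j$ satisfies

$$
V-cD(g)^2\ \ge\ \ell_n(g)\ \ge\ \tfrac12\beta(d_j-d_i)\log n. \tag{5.4}
$$

We distinguish three cases.

*Case $d_j=d_i$.* Here $V\ge c\delta_j^2$, which has conditional probability at most $C\exp(-c\delta_j^{3/2})$. By Lemma 5.2(b) the contribution is $o(G(\tau_n))$.

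*Case $d_j<d_i$.* If $\delta_j>A\sqrt{\log n}$, then (5.4) again implies $V\ge c\delta_j^2$, because $A$ is large. By Lemma 5.2(a) these curves contribute at most

$$
G(\tau_n)\sum_{l\ge0}C^{l+1}\exp\big(-c(2^l\sqrt{\log n})^{3/2}\big)=o(G(\tau_n)).
$$

Otherwise $(i,f)$ is critical, and we may assume that $\Omega$ occurs. Then (5.4) gives $D(g)=O(\sqrt{\log n})$, and (5.3) gives

$$
Q_n(g)\le(\beta+o(1))(d_i-d_j)\log n .
$$

Hence $T_i(\xi_n,f)\le(1+\varepsilon)\tau_n$ for large $n$, which is the event in the theorem.

*Case $d_j>d_i$.* Now $cD(g)^2\le V$. Outside an event of probability $C\exp(-c\lambda^{3/2})=o(G(\tau_n))$, we have $D(g)\le\lambda$ and hence $\delta_j\le\lambda$.

By (5.2), the set $\{g\in\mathcal M:D(g)\le\lambda\}$ is covered by $(C\lambda^2)^k$ balls of radius $h/\lambda$. Within this set, $Q_n/2$ differs on each ball from its value at the centre by at most $1$. By Lemma 5.1(a) the same holds for $Z_n$, except with probability $Ce^{-c\lambda^2}$ per ball.

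Markov's inequality for $e^{\ell_n}$ at the centres now bounds the remaining conditional probability of (5.4) by $n^{-\beta(d_j-d_i)/2+o(1)}$. By Lemma 5.2(c), the contribution is at most

$$
n^{-(\beta-1)(d_j-d_i)/2+o(1)}G(\tau_n)=o(G(\tau_n)).\qquad\square
$$

**Proof of Theorem 3.5.** Fix $\varepsilon'>0$. We show that, outside an event of total probability $o(G(\tau_n))$, critical pairs satisfy

$$
T_i(\xi_n,f)\ge(1-\gamma)T_i^*(f)-\varepsilon'\tau_n. \tag{5.5}
$$

For small $\varepsilon'$ we have $(1+2\gamma+\varepsilon')/(1-\gamma)\le1+4\gamma$. The assertion then follows from Theorem 3.1 with $\varepsilon=2\gamma$.

*Random sampling.* Suppose that, given the pilot, the remaining points are drawn independently from some $\xi$. For a critical pair, (5.1) shows that the minimum defining $T_i(\xi_n,f)$ is attained at a curve $g$ with $D(g)\le C\sqrt{\log n}$.

The corresponding functions $(g-f)^2/\tau_n$ are uniformly bounded. By (5.2) they have nets of any fixed mesh whose size is bounded in $n$ and $f$. Chebyshev's inequality on these nets gives, uniformly in $\xi$ and $f$,

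$$
T_i(\xi_n,f)\ge(1-\gamma)T_i(\xi,f)-o_P(\tau_n). \tag{5.6}
$$

*Algorithm 3.3.* The definition of $\hat\imath$ and (5.1) imply

$$
V-cD(\hat f)^2\ge\ell_m(\hat f)\ge(d_{\hat\imath}-d_i)\sqrt{\log n}/(2\sigma^2).
$$

By Lemma 5.2(b), the event that $\hat\imath\ne i$ and $d_{\hat\imath}=d_i$ has total probability $o(G(\tau_n))$. On $\Omega$ and for large $n$, the displayed inequality forces $d_{\hat\imath}\le d_i$ and $\|\hat f-f\|=o(\sqrt{\tau_n})$.

If $d_{\hat\imath}<d_i$, then $T_i^*(f)=o(\tau_n)$ and (5.5) is trivial. If $\hat\imath=i$, we use that $T_i(\xi,\cdot)^{1/2}$ is Lipschitz, uniformly in $\xi$. The design $\xi$ of the second stage therefore satisfies $T_i(\xi,f)\ge T_i^*(f)-o(\tau_n)$, and (5.6) gives (5.5).

*Algorithm 3.4.* Let $f\in\mathcal M_1$ be critical, and let $\Omega$ occur. All estimates below are uniform in $m\le t\le n$. Since $\ell_t(\hat f_t)\ge0$, (5.1) gives $\|\hat f_t-f\|=o(\sqrt{\tau_n})$.

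Let $g_t$ minimize $Q_t$ over $\mathcal M_2$. Comparison with a point of $\mathcal M_2$ nearest to $f$ shows that $D(g_t)$ and $D(\hat g_t)$ are $O(\sqrt{\log n})$. By (5.3) and the definition of $g_{t+1}$,

$$
Q_t(\hat g_t)\le Q_t(g_t)+o(\log n),\qquad Q_t(g_{t+1})\le Q_{t+1}(g_t)\le Q_t(g_t)+o(1).
$$

Put $\bar g=(\hat g_t+g_{t+1})/2$. Since model 2 is regular, the midpoint of the two parameters gives a curve in $\mathcal M_2$ within distance $O(\tau_n)$ of $\bar g$. Hence $Q_t(\bar g)\ge Q_t(g_t)-o(1)$. The parallelogram identity yields

$$
\frac1{4\sigma^2}\sum_{r\le t}(\hat g_t-g_{t+1})^2(x_r)=\frac{Q_t(\hat g_t)+Q_t(g_{t+1})}2-Q_t(\bar g)=o(\log n).
$$

Because of the pilot, $\|\hat g_t-g_{t+1}\|=o(\sqrt{\tau_n})$.

Let $\Delta=\operatorname{dist}(f,\mathcal M_2)$. The choice of $x_{t+1}$ now gives

$$
|(f-g_{t+1})(x_{t+1})|\ge\|\hat f_t-\hat g_t\|-o(\sqrt{\tau_n})\ge\Delta-o(\sqrt{\tau_n}).
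$$

We conclude with the "be the leader" argument of online learning [see Kalai and Vempala (2005)]:

$$
Q_{t+1}(g_{t+1})\ge Q_t(g_t)+\sigma^{-2}(f-g_{t+1})^2(x_{t+1})\ge Q_t(g_t)+\sigma^{-2}\big(\Delta^2-o(\tau_n)\big).
$$

Summation over $t$ gives $T_{12}(\xi_n,f)\ge(1-\gamma)\Delta^2-o(\tau_n)$. Since $\Delta^2\ge\max_\xi T_{12}(\xi,f)$, (5.5) follows. $\square$

**Proof of Theorem 3.2.** Any procedure with $n$ observations can be preceded by a pilot whose data it ignores. This gives a procedure with a pilot, the same error probability, and $n'\sim n/(1-\gamma)$ observations. Since $T_i(\xi_{n'},f)\le T_i^*(f)$, Theorem 3.1 bounds its error from below by

$$
G((1-\gamma)\tau_{n'})-o(G(\tau_{n'})).
$$

If the design is fixed, then $\xi_{n'}$ is not random, and the first term can be replaced by $G^{\rm fix}((1-\gamma)\tau_{n'})$. As $\tau_{n'}\sim(1-\gamma)\tau_n$, both lower bounds follow for small $\gamma$.

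The sequential upper bound is Theorem 3.5. For fixed designs, choose $\xi$, depending on $n$, such that

$$
G_\xi((1+4\gamma)\tau_n)\le(1+1/n)\,G^{\rm fix}((1+4\gamma)\tau_n).
$$

Use a pilot followed by independent draws from $\xi$. By (5.6) and Theorem 3.1, the error is at most $(1+o(1))G^{\rm fix}((1+4\gamma)\tau_n)$. Some realization of the points does at least as well as their average. $\square$

**Proof of Theorem 4.1.** Let $\psi_u$ be the vector of all derivatives with respect to $u,v,w$ at $(u,0)$, and put $M(\xi,u)=\int\psi_u\psi_u^Td\xi$. With $\zeta=(u-u',v,-w)$, Taylor's formula gives

$$
\eta_1(\cdot,u,v)-\eta_2(\cdot,u',w)=\zeta^T\psi_u+O(|\zeta|^2). \tag{5.7}
$$

The left side vanishes only for $\zeta=0$. Linear independence and compactness therefore imply

$$
\|\eta_1(\cdot,u,v)-\eta_2(\cdot,u',w)\|\ge c|\zeta|. \tag{5.8}
$$

By (5.7), the inequality of Assumption 2.1 passes to the functions $\zeta^T\psi_u$. So $M(\xi,u)$ is positive definite, uniformly in $u$ and in the designs $\xi\ge\gamma\xi_0$.

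(a) Let $f=\eta_1(\cdot,u,v)$ and $\xi\ge\gamma\xi_0$. By (5.8), $T_{12}(\xi,f)\ge c|v|^2$. The minimizers of both the nonlinear and the linearized least squares problem satisfy $|\zeta|=O(|v|)$. For interior $u$ and $v\to0$, (5.7) thus gives, uniformly in these designs,

$$
T_{12}(\xi,f)=(1+o(1))\,v^TC_1(\xi,u)v. \tag{5.9}
$$

Substitute $v=\sqrt{s\tau}\,z$. Dominated convergence yields $G_\xi(\tau)\sim p_1(s\tau)^{q/2}\omega_q\Phi(\xi)$, again uniformly in $\xi\ge\gamma\xi_0$.

Replacing an arbitrary $\xi$ by $(1-\gamma)\xi+\gamma\xi_0$ reduces $T_{12}$ and $C_1$ at most by the factor $1-\gamma$. Letting $\gamma\to0$, we obtain

$$
G^{\rm fix}(\tau)\sim p_1(s\tau)^{q/2}\omega_q\inf_\xi\Phi(\xi).
$$

The same replacement, (5.9) and the minimax theorem give

$$
\max_\xi T_{12}(\xi,f)\sim\sup_\xi v^TC_1(\xi,u)v=\min_{l\in\mathcal L_u}\|v^Ta_u-l\|^2 .
$$

Hence $G(\tau)\sim p_1(s\tau)^{q/2}\int\pi_1(u,0)\operatorname{vol}(K_u)\,du$. Lemma 2.1 and Theorem 3.2 complete the proof of (a).

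(b) Consider fixed designs with a pilot such that $\xi_n\to\xi$ weakly. We show that $h^{-q}R_n$ converges to the integral in the theorem. The lower bound then follows by adding a pilot, passing to subsequences and letting $\gamma\to0$. The upper bound follows by approximating a given $\xi$.

We have $R_n=\int\min(p_1m_1,p_2m_2)$, where $m_i$ is the marginal density of the data in model $i$. Let $m_1^b$ be the part of $m_1$ contributed by $|v|\le bh$, and put $R_n^b=\int\min(p_1m_1^b,p_2m_2)$.

The difference $R_n-R_n^b$ is nonnegative. It is at most the error of the least squares rule between model 2 and the part $|v|\ge bh$ of model 1. By (5.1) and (5.8), this error is at most

$$
Ch^q\int_{\mathbb R^q}\exp\big(-c(b+|z|)^{3/2}\big)dz,
$$

and the last integral tends to $0$ as $b\to\infty$. Moreover,

$$
h^{-q}R_n^b=\iint_{|z|\le b}p_1\pi_1(u,hz)\,E_{u,hz}\min\Big\{1,\frac{p_2m_2}{p_1m_1^b}\Big\}\,dz\,du. \tag{5.10}
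$$

Fix $z$ and an interior $u$, and write $M=M(\xi,u)$ and $\alpha_i=p_i\pi_i(u,0)$. In local coordinates of scale $h$, a curve with $(g-f)/h\to\zeta^T\psi_u$ has

$$
\ell_n(g)=\zeta^TS_n-\tfrac12\zeta^TM\zeta+o_P(1),\qquad S_n=n^{-1/2}\sum_te_t\psi_u(x_t)\Rightarrow N(0,M).
$$

The bound $e^{\ell_n}\le e^{V-cD^2}$ allows us to pass to the limit in the marginal likelihoods. In the limit one observes $M^{-1}S_n+(0,z,0)$, a normal vector with covariance $M^{-1}$. Integrating out the local $u$-coordinate leaves its last two blocks $(y_1,y_2)$.

Let $\chi$ be the centred joint density of these blocks. Its marginals $\chi_1,\chi_2$ are normal with covariances $C_1^{-1}$ and $C_2^{-1}$. The ratio in (5.10) converges in distribution to

$$
\frac{\alpha_2\chi_1(y_1)}{\alpha_1\int_{|v|\le b}\chi(y_1-v,y_2)\,dv},
$$

where $(y_1,y_2)$ has density $\chi(y_1-z,y_2)$. Therefore (5.10) tends to

$$
\iiint\min\Big\{\alpha_1\int_{|v|\le b}\chi(y_1-v,y_2)\,dv,\ \alpha_2\chi_1(y_1)\Big\}dy_1\,dy_2\,du .
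$$

As $b\to\infty$, the integrand increases to $\min\{\alpha_1\chi_2(y_2),\alpha_2\chi_1(y_1)\}$. Standardizing $y_1$ and $y_2$ gives the asserted expression. $\square$

**Proof of Theorem 4.2.** *Lower bound.* Fix $u$ and a design with nonsingular $C_1(\xi,u)$. The product $\operatorname{vol}(K_u)\sqrt{\det C_1}$ is invariant under linear changes of $z$, so we may assume that $C_1$ is the identity $I_q$.

Let $b$ be the residual of $a_u$ after projection onto $\mathcal L_u$ in $L^2(\xi)$. Then $\int bb^Td\xi=I_q$. If $z\in K_u$ and $\|z^Ta_u-l\|\le1$, then for every $y$,

$$
y^Tz=\int(y^Tb)(z^Ta_u-l)\,d\xi\le\int|y^Tb|\,d\xi .
$$

The average of the support function of $K_u$ over the unit sphere is thus at most $\kappa_q\int|b|\,d\xi\le\kappa_q\sqrt q$. By Urysohn's inequality [see Schneider (2014)], this average is at least $(\operatorname{vol}(K_u)/\omega_q)^{1/q}$. Hence

$$
\operatorname{vol}(K_u)\le(q\kappa_q^2)^{q/2}\,\omega_q\det C_1(\xi,u)^{-1/2}.
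$$

This is trivial for singular $C_1$. Integration against $\pi_1(u,0)$ proves the bound.

For sharpness, let $\mathcal X$ be a finite subset of the unit sphere, invariant under permutations and sign changes of the coordinates. Let $\xi$ be uniform on $\mathcal X$. Let model 2 be spanned by the functions orthogonal in $L^2(\xi)$ to the linear forms, and let model 1 add the term $\sqrt q\,v^Tx$.

Then $C_1(\xi,u)=I_q$ and

$$
K_u=\Big\{\sqrt q\int g(x)\,x\,\xi(dx):\|g\|\le1\Big\},
$$

whose support function is $\sqrt q\int|y^Tx|\,\xi(dx)$. As $\xi$ approaches the uniform distribution on the sphere, $K_u$ converges to the ball of radius $\sqrt q\,\kappa_q$. So $\Gamma\to1/(q\kappa_q^2)$.

*Upper bound.* For linear models, $C_1$ and $K_u$ do not depend on $u$. Let $\xi^*$ maximize $\det C_1$, and normalize so that $C_1(\xi^*)=I_q$. Concavity of $C_1$ gives

$$
\det\big((1-\alpha)I_q+\alpha C_1(\xi)\big)\le1
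$$

for all $\xi$ and $\alpha\in[0,1]$. Differentiating at $\alpha=0$, we obtain $\operatorname{tr}C_1(\xi)\le q$. By the minimax identity in the proof of Theorem 4.1(a), $K_u$ contains the ball of radius $q^{-1/2}$. Thus $\Gamma\le q$.

Equality holds for $u+v^Tx$ against the constant model on the unit ball of $\mathbb R^q$. There $K_u$ is the unit ball and $\max_\xi\det C_1(\xi)=q^{-q}$. $\square$
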